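# Near-Optimal Bounds on the Approximability of the Discrete Time-Cost Tradeoff Problem with a Fixed Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

For projects whose durations lie in $\{0,\dots,\ell\}$, Skutella gave an $\ell$-approximation algorithm for meeting a deadline at minimum cost. We study how far this ratio can be lowered for a given deadline $T$. Unless $P=NP$, no ratio below $\ell-\ell(\ell-1)^2/(T+1)$ is possible, so the ratio $\ell$ is optimal for every $\ell$ when the deadline is unrestricted. For $T\ge\ell(\ell-1)$ we attain the same expression with denominator $T+3\ell(\ell-1)$. For arbitrary integral durations we obtain the ratio $\lfloor\sqrt T\rfloor+1$, and getting below half of it is NP-hard. The lower bounds come from a reduction that turns every integrality gap of a time-indexed linear program into NP-hardness without changing $\ell$ or $T$.

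**key words:** time-cost tradeoff, hardness of approximation, approximation algorithm, integrality gap

## 1 Introduction

We describe a *project* $P$ by its edge diagram, an acyclic digraph with a single source $s$ and a single sink $s'$. Its vertices are called *events*, and its edges form the set $J$ of *activities*. Activity $j$ has a normal duration $k_j$ and a shortest duration $h_j\in\{0,k_j\}$. If $h_j=k_j$, it is *fixed* and costs nothing. Otherwise it is *flexible* and may be *crashed* to duration $0$ at cost $c_j>0$. Activities with more alternatives reduce to this form (Skutella, 1998, Section 3).

A *realization* specifies the crashed activities, and its duration is the length of a longest $s$–$s'$–path. All durations and deadlines in this paper are integers. In the $\ell$-DTCT PROBLEM, all durations are at most $\ell$. Our subject is the

> DEADLINE PROBLEM: Given a project and an attainable deadline $T\ge1$, find a realization of duration at most $T$ and of minimum cost $B_{opt}(T)$.

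The BUDGET PROBLEM asks instead for the least duration $T_{opt}(B)$ that can be bought with budget $B$. An $\alpha$-approximation algorithm, $\alpha\ge1$, runs in polynomial time and exceeds the optimum by a factor of at most $\alpha$. Let $\alpha(\ell,T)$ be the infimum of the ratios achievable for the DEADLINE PROBLEM on $\ell$-DTCT instances with deadline $T$.

The problem is strongly NP-hard (De et al., 1997). Skutella (1998, Theorem 4.3) proved $\alpha(\ell,T)\le\ell$ by rounding a linear relaxation. Deĭneko and Woeginger (2001) showed APX-hardness, and Grigoriev and Woeginger (2004) gave a reduction from VERTEX COVER. Under the Unique Games Conjecture, Svensson (2013) excluded every constant ratio for unbounded durations. Under the same assumption, Daboul et al. (2020) obtained the lower bound $(d+2)/4$ for projects of depth $d$. Their construction has durations of about $d$ and a deadline of about $d^2$, so it yields roughly $\frac14\min\{\ell,\sqrt T\}$ in our terms. This is the closest earlier result. A proof of the conjecture has since been announced (OpenAI, 2026a); we do not use it.

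Our results are as follows, with all lower bounds assuming $P\ne NP$. For $\ell\ge2$ and $T\ge\ell(\ell-1)$,
$$\ell-\frac{\ell(\ell-1)^2}{T+1}\;\le\;\alpha(\ell,T)\;\le\;\ell-\frac{\ell(\ell-1)^2}{T+3\ell(\ell-1)}.\tag{1.1}$$
Thus no ratio below $\ell$ holds for all deadlines. The possible gain over $\ell$ is $(1+o(1))\,\ell(\ell-1)^2/T$ as $T/\ell^2\to\infty$. For all $\ell,T\ge1$,
$$\tfrac12\big(\min\{\ell,\lfloor\sqrt T\rfloor\}+1\big)\;\le\;\alpha(\ell,T)\;\le\;\min\{\ell,\lfloor\sqrt T\rfloor+1\}.\tag{1.2}$$
The constant in front of $\sqrt T$, between $1/2$ and $1$, remains open. If the deadline may be exceeded by $\Delta$, the best ratio is $\Theta(\min\{\ell,\sqrt T,1+T/(\Delta+1)\})$. As a by-product, Skutella's guarantee $\lceil\frac32T_{opt}(B)\rceil$ for the BUDGET PROBLEM with $\ell=2$ cannot be lowered for any even value of $T_{opt}(B)$.

The lower bounds rest on a theorem that converts integrality gaps into hardness. Kumar et al. (2011) proved a theorem of this kind for covering and packing problems under the Unique Games Conjecture. We start from LABEL COVER, assign one constraint to each pair of positions, and bound the variance of Lipschitz functions of sums of random tables. To the best of our recollection, this scheme underlies the reduction for VERTEX COVER in OpenAI (2026b), and we do not claim it as new. The version we need is proved in full.

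Section 2 introduces the relaxation and a family of bad examples for it. Section 3 proves the variance bound, and Section 4 derives the lower bounds. Sections 5 and 6 contain the two algorithms. Section 7 treats violated deadlines.

## 2 Timings and Multiple Timings

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. A *$T$-timing* assigns to every event $v$ a time $\pi_v\in\{0,\dots,T\}$ such that $\pi_v-\pi_u\ge h_j$ for every activity $j=(u,v)$. It crashes $j$ if $\pi_v-\pi_u<k_j$, and its cost is the total cost of the crashed activities. Clearly $B_{opt}(T)$ is the minimum cost of a $T$-timing.

We relax this notion by giving every event $W$ times and letting each activity decide how the times at its two ends are paired. A *$W$-fold $T$-timing* consists of a vector $y_v\in\{0,\dots,T\}^W$ for every event and a permutation $\sigma_j$ of $[W]$ for every activity $j=(u,v)$, such that
$$y_v(\sigma_j(r))-y_u(r)\ge h_j\qquad\text{for all }r\in[W].$$
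Activity $j$ is charged $c_j$ times the fraction of indices $r$ for which this difference is less than $k_j$.

**Lemma 2.1.** *Let $A\ge1$, $W\ge2$ and $T\ge A(W-1)$ be integers. There is a project with durations at most $\min\{A,W\}$ that has a $W$-fold $T$-timing of cost $(A+W-1)/W$, while $B_{opt}(T+\Delta)=A-\Delta$ for $0\le\Delta\le A$.*

*Proof.* It suffices to treat $T=A(W-1)$, since we can append fixed activities of duration $1$. Let $N=A+W-1$. For $i\in[N]$, the $i$th diagonal of the grid $[A]\times[W]$ consists of the cells $(p,r)$ with $p+r-1=i$. Its size is
$$k_i=\min\{A,i\}-(i-W)_+\le\min\{A,W\}.$$
The events are $0,\dots,N$. From $i-1$ to $i$ there are two parallel activities: a fixed one of duration $k_i-1$, and a flexible one of duration $k_i$ and cost $1$. Crashing $b$ activities gives duration $AW-b=T+A-b$. This proves the formula for $B_{opt}$.

Let $y_i(r)$ be the number of cells on the first $i$ diagonals that lie outside column $r$, that is,
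$$y_i(r)=k_1+\dots+k_i-\min\{A,(i-r+1)_+\}\in\{0,\dots,T\}.$$
A diagonal meets a column at most once. Hence $y_i(r)-y_{i-1}(r)\ge k_i-1$, and the fixed activities can use the identity. The flexible activities use the cyclic shift, for which
$$y_i(r+1)-y_{i-1}(r)=k_i\quad(r<W),\qquad y_i(1)-y_{i-1}(W)=0.$$
Each of them is therefore charged $1/W$. □

## 3 Lipschitz Functions of Random Scores

An instance of LABEL COVER consists of a bipartite multigraph, an alphabet $\Sigma$, and a non-empty set of admissible label pairs for each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices. For every $\eta>0$ there is an alphabet for which it is NP-hard to distinguish value $1$ from value at most $\eta$ (Arora et al., 1998; Raz, 1998).

Fix an instance and integers $M,W$. A *context* $Q$ selects an edge for every pair $i<p$ of *positions* in $[M]$. We denote the left end of this edge by $Q_{ip}$ and its right end by $Q_{pi}$. In a random context, the edges are uniform and independent. The *view* of position $i$ is $Q_i=(Q_{ip})_{p\ne i}$. Two contexts are *$p$-neighbors* if the views of all positions other than $p$ agree.

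An *answer* is an array $\omega=(\omega_{ip})_{i\ne p}$ of labels, and we put $\omega_i=(\omega_{ip})_{p\ne i}$. Let $\Omega$ be the set of all answers. Let $\Omega_Q\ne\emptyset$ consist of those in which, for all $i<p$, the pair $(\omega_{ip},\omega_{pi})$ is admissible for the selected edge.

For every *coordinate* $e=(i,a,r)\in[M]\times\Sigma^{M-1}\times[W]$, let $\xi_e$ be an independent standard Gaussian. The *random score* $\mathbf S\in\mathbb R^{\Omega\times[W]}$ is
$$\mathbf S(\omega,r)=\sum_{i=1}^M\sin\xi_{(i,\omega_i,r)}.$$
A single entry of $\mathbf S$ has variance proportional to $M$. The next lemma says that, on instances of small value, no consistent family of Lipschitz functions behaves like a single entry.

**Lemma 3.1.** *For every $\varepsilon>0$ there are $M_0$ and $\eta>0$, independent of $\Sigma$ and $W$, with the following property. Let $M\ge M_0$, let the instance have value at most $\eta$, and let functions $G_Q:\mathbb R^{\Omega\times[W]}\to\mathbb R$ satisfy*

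*a) $|G_Q(S)-G_Q(S')|\le\max\{|S(\omega,r)-S'(\omega,r)|:\omega\in\Omega_Q,\ r\in[W]\}$;*

*b) $G_Q(S)=G_{Q'}(S)$ whenever $Q,Q'$ are $p$-neighbors and $S(\omega,r)$ does not depend on $\omega_p$.*

*Then $E_Q\operatorname{Var}_\xi G_Q(\mathbf S)\le\varepsilon M$.*

The proof uses the expansion of a function $f(\xi)$ in orthonormal Hermite polynomials, with coefficients $\hat f(\kappa)$; see O'Donnell (2014, Chapter 11). Put
$$I_e(f)=\sum_\kappa\kappa_e\,2^{1-|\kappa|}\hat f(\kappa)^2.$$
The square root of any sum of these quantities is a seminorm, and $\sum_eI_e(f)\le\|f\|_2^2$. If $f$ is smooth with bounded gradient, then
$$\sum_\kappa|\kappa|\hat f(\kappa)^2=\sum_e\|\partial_ef\|_2^2,\qquad I_e(f)=\|U_{1/\sqrt2}\,\partial_ef\|_2^2\le\|\partial_ef\|_{3/2}^2.\tag{3.1}$$
Here $U_\rho$ is the Gaussian noise operator, and we have used Nelson's (1973) inequality $\|U_\rho g\|_2\le\|g\|_{1+\rho^2}$. We apply it in the manner of Talagrand (1994).

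*Proof of Lemma 3.1.* Fix $Q$. Convolving $G_Q$ with a smooth probability density supported in the unit cube gives a smooth function $\tilde G$ that satisfies a) and $|\tilde G-G_Q|\le1$. Let $f(\xi)=\tilde G(\mathbf S)$. Since $\operatorname{Var}G_Q(\mathbf S)\le2\operatorname{Var}f+2$, it suffices to bound $\operatorname{Var}f$.

By a), the gradient of $\tilde G$ is supported on $\Omega_Q\times[W]$ and has $1$-norm at most $1$. Hence $\nu(\omega,r)=E\,|(\partial_{(\omega,r)}\tilde G)(\mathbf S)|$ defines a measure of mass at most $1$ on that set. For $e=(i,a,r)$ let $\nu_e=\sum_{\omega:\,\omega_i=a}\nu(\omega,r)$. The numbers $\nu_e$ belonging to one position sum to at most $1$.

The chain rule gives $|\partial_ef|\le1$ and $E|\partial_ef|\le\nu_e$. So (3.1) yields $I_e(f)\le\nu_e^{4/3}\le\nu_e$ and $\sum_\kappa|\kappa|\hat f(\kappa)^2\le M$. Splitting the expansion at a degree $D$, we obtain
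$$\operatorname{Var}f\le M/D+2^D\sum_eI_e(f).$$

Let $\beta>0$, and call $e$ *heavy* if $I_e(f)>\beta$. Every other coordinate satisfies $I_e(f)\le\beta^{1/4}I_e(f)^{3/4}\le\beta^{1/4}\nu_e$. Let $n(\omega,r)$ count the positions $i$ for which $(i,\omega_i,r)$ is heavy, and let $n_Q$ be the maximum of this count over $\Omega_Q\times[W]$. Then $\sum_{e\text{ heavy}}\nu_e=\sum_{\omega,r}\nu(\omega,r)\,n(\omega,r)\le n_Q$. Therefore
$$\operatorname{Var}f\le M/D+2^D\big(\beta^{1/4}M+n_Q\big).\tag{3.2}$$

It remains to bound $E_Q\,n_Q$. Let $\mathbf S^p$ be the score with the summand of position $p$ omitted, and put $f^p=G_Q(\mathbf S^p)$. Then $|f-f^p|\le2$. For $i\ne p$, call $(i,p)$ *unstable* if some heavy coordinate $e$ of position $i$ has $I_e(f^p)\le\beta/4$. Such a coordinate has $I_e(f-f^p)\ge\beta/4$. Since $\sum_eI_e(f-f^p)\le4$ for each $p$, at most $16M/\beta$ ordered pairs are unstable.

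For $i\ne p$ define the list
$$L_{ip}=\{a_p:\ I_{(i,a,r)}(f^p)>\beta/4\text{ for some }r\}\subseteq\Sigma,$$
where the entries of $a$ are indexed by $[M]\setminus\{i\}$. By the triangle inequality, the sum of $I_e(f^p)$ over the coordinates of position $i$ is at most $(1+2)^2$. Thus $|L_{ip}|\le36/\beta$. Call $\{i,p\}$ *linked* if $L_{ip}$ and $L_{pi}$ contain labels that satisfy the edge selected for $\{i,p\}$.

Now fix the edges of all other pairs and let the edge of $\{i,p\}$ vary. By b), the function $f^p$ depends only on the end $Q_{ip}$, and so does the list $L_{ip}$. Likewise $L_{pi}$ depends only on $Q_{pi}$. We have thus attached one list to each vertex of the instance. Choosing a random label from each non-empty list shows that $\{i,p\}$ is linked with probability at most $(36/\beta)^2\eta$.

Finally, consider a pair $(\omega,r)$ attaining $n_Q$, and two positions $i\ne p$ that it counts. If neither $(i,p)$ nor $(p,i)$ is unstable, then $\omega_{ip}\in L_{ip}$ and $\omega_{pi}\in L_{pi}$. As $\omega\in\Omega_Q$, the pair $\{i,p\}$ is then linked. Hence
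$$E_Q\big[n_Q(n_Q-1)\big]\le32M/\beta+(36M/\beta)^2\eta,$$
and consequently $E_Q\,n_Q\le1+\sqrt{32M/\beta}+36M\sqrt\eta/\beta$. Insert this into (3.2). The lemma follows by choosing first $D$ large, then $\beta$ small, and then $\eta$ small and $M_0$ large. □

## 4 The Non-Approximability of the DEADLINE PROBLEM

We use the random score to select one of the $W$ entries of a multiple timing. A satisfying labeling can follow this selection, and it then pays about the cost of the multiple timing. Without a good labeling, Lemma 3.1 forces a timing to be nearly independent of the score, so it has to pay almost as much as an ordinary timing.

**Theorem 4.1.** *Let $P$ be a fixed instance of the $\ell$-DTCT PROBLEM with a $W$-fold $T$-timing of cost $B^*$. Let $T'\ge T$ and $\alpha\ge1$ satisfy $\alpha B^*<B^P_{opt}(T')$. Given an $\ell$-DTCT instance $P'$ for which $T$ is attainable, and a number $B\ge0$, it is NP-hard to distinguish $B^{P'}_{opt}(T)\le B$ from $B^{P'}_{opt}(T')>\alpha B$.*

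*Proof.* Let $(y_v),(\sigma_j)$ be the multiple timing, and let $C$ be the sum of all costs in $P$. The times $\min_ry_v(r)$ form a $T$-timing, so $B^P_{opt}(T')$ is finite.

*Parameters.* Choose a rational $\delta>0$ such that $B_0:=(1+\delta)(B^*+\delta C)$ satisfies $\alpha B_0<(1-\delta)B^P_{opt}(T')$.

For fixed $\omega$, the $W$ numbers $\mathbf S(\omega,r)$ are independent, and each is a sum of $M$ independent copies of $\sin\xi$. By the central limit theorem there is a $\lambda>0$ such that, for all large $M$,
$$\Pr\big(|\mathbf S(\omega,r)-\mathbf S(\omega,r')|\le T\sqrt M/\lambda\text{ for some }r\ne r'\big)\le\delta.\tag{4.1}$$
Choose $\varepsilon$ with $4|J|\,T'\lambda\sqrt\varepsilon\le\delta$. Then choose $\eta$ and $M$ according to Lemma 3.1 and (4.1), and finally an alphabet for which LABEL COVER with parameter $\eta$ is hard. All of these are constants.

*Construction.* Put $\mu=\lambda/\sqrt M$. For $y\in\{0,\dots,T\}^W$ and $S\in\mathbb R^{\Omega\times[W]}$, define $Y_{y,S}:\Omega\to[0,T]$ by
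$$Y_{y,S}(\omega)=\max_r\Big(y(r)-\mu\big(\max_{r'}S(\omega,r')-S(\omega,r)\big)\Big).$$
Let $\theta$ be uniform in $[0,1)$ and independent of $\xi$, and put $Z_y=\lfloor Y_{y,\mathbf S}+\theta\rfloor$.

We first build a network that may contain cycles; timings are defined for it as in Section 2. Its events are all pairs $(Q,Z)$ of a context and a function $Z:\Omega\to\{0,\dots,T\}$. It has three kinds of activities:

1. a fixed activity of duration $0$ from $(Q,Z)$ to $(Q,Z')$ whenever $Z\le Z'$ on $\Omega_Q$;
2. a fixed activity of duration $0$ from $(Q,Z)$ to $(Q',Z)$ whenever, for some $p$, the contexts are $p$-neighbors and $Z$ does not depend on $\omega_p$;
3. for every $Q$ and every activity $j=(u,v)$ of $P$, a copy of $j$ from $(Q,Z)$ to $(Q,Z')$ whenever $q_j(Z,Z'):=\Pr(Z_{y_u}=Z,\ Z_{y_v\circ\sigma_j}=Z')$ is positive.

A copy has the durations of $j$. Its cost is $c_j\,q_j(Z,Z')$ divided by the number of contexts. The finitely many constants $q_j(Z,Z')$ do not depend on the LABEL COVER instance, and we round them up to rationals by a factor of at most $1+\delta$. The network has polynomial size.

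Up to this rounding, the cost of a timing has the following interpretation. Draw $Q,\xi,\theta$. With probability one, this selects one copy of every activity of $P$. The cost of the timing is the expected sum of $c_j$ over the selected copies that it crashes.

*Value 1.* A satisfying labeling induces an answer $\omega^Q\in\Omega_Q$ for every context. Give the event $(Q,Z)$ the time $Z(\omega^Q)$. This respects the activities of the first two kinds. It also respects the copies, since $y_v\circ\sigma_j\ge y_u+h_j$ implies $Z_{y_v\circ\sigma_j}\ge Z_{y_u}+h_j$.

Outside the event in (4.1), we have $Z_y(\omega^Q)=y(r^*)$ for all $y$, where $r^*$ is the unique index of largest score. By symmetry, each index is this $r^*$ with probability at most $1/W$. So we have found a $T$-timing of cost at most $B_0$.

*Value at most $\eta$.* Let $F$ be any $T'$-timing of the network. For $\tau\in[T']$ and $Y:\Omega\to[0,T]$ put
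$$H_{Q,\tau}(Y)=\Pr_\theta\big(F(Q,\lfloor Y+\theta\rfloor)\ge\tau\big).$$
The activities of the first kind make $F(Q,\lfloor Y+\theta\rfloor)$ non-decreasing in $\theta$. Hence, for almost all $\theta$,
$$F(Q,\lfloor Y+\theta\rfloor)=\#\{\tau\in[T']:\theta>1-H_{Q,\tau}(Y)\}.\tag{4.2}$$
If $Y\le Y'+d$ on $\Omega_Q$ with $d\ge0$, then comparing $\theta$ with $\theta+d$ gives $H_{Q,\tau}(Y)\le H_{Q,\tau}(Y')+d$. Moreover, $Y_{y,S}(\omega)$ is $2\mu$-Lipschitz in $S(\omega,\cdot)$ with respect to the maximum norm.

For fixed $y$ and $\tau$, the functions $G_Q(S)=H_{Q,\tau}(Y_{y,S})/(2\mu)$ therefore satisfy condition a) of Lemma 3.1. They satisfy b) because the activities of the second kind occur in both directions. With $m_{Q,\tau}(y)=E_\xi H_{Q,\tau}(Y_{y,\mathbf S})$, the lemma gives
$$E_{Q,\xi}\,\big|H_{Q,\tau}(Y_{y,\mathbf S})-m_{Q,\tau}(y)\big|\le2\mu\sqrt{\varepsilon M}=2\lambda\sqrt\varepsilon.\tag{4.3}$$

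The distribution of $\mathbf S$ is invariant under permutations of $[W]$. Hence $m_{Q,\tau}(y)$ does not depend on the order of the entries of $y$. For an event $v$ of $P$ define
$$\pi_v=\#\{\tau\in[T']:\theta>1-m_{Q,\tau}(y_v)\}.$$
By (4.2) and (4.3), every rearrangement $y$ of $y_v$ satisfies $\Pr(F(Q,Z_y)\ne\pi_v)\le2T'\lambda\sqrt\varepsilon$.

Apply this to the $2|J|$ ends of the selected copies. With probability at least $1-\delta$, the copy of every activity $(u,v)$ has the times $\pi_u$ and $\pi_v$ at its ends. In that case $\pi$ is a $T'$-timing of $P$, and it crashes exactly those activities whose selected copies $F$ crashes. Thus $F$ costs at least $(1-\delta)B^P_{opt}(T')>\alpha B_0$.

*Removing cycles.* Every timing is constant on each strongly connected component. Let $C_0$ be the total cost of the flexible activities inside components; every timing pays it.

We can check in polynomial time whether the network has a $T$-timing and whether $C_0\le B_0$. If either check fails, the value is not $1$, and we output a path of $T'+1$ flexible activities of duration $1$ together with $B=0$. Otherwise we contract the components, delete the loops, attach a source and a sink by activities of duration $0$, and put $B=B_0-C_0$. The optimal costs drop by $C_0$, and $\alpha B_0-C_0\ge\alpha B$. □

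**Theorem 4.2.** *Assume $P\ne NP$. For all integers $A\ge1$ and $W\ge2$ with $\min\{A,W\}\le\ell$ and $A(W-1)\le T$,*
$$\alpha(\ell,T)\ge\frac{AW}{A+W-1}.$$
*In particular, the lower bounds in (1.1) and (1.2) hold for all $\ell,T\ge1$.*

*Proof.* The first claim follows from Lemma 2.1 and Theorem 4.1 with $T'=T$. For (1.2), take $A=\min\{\ell,\lfloor\sqrt T\rfloor\}$ and $W=A+1$.

The lower bound in (1.1) is trivial unless $\ell\ge2$ and $T\ge\ell-1$. In that case take $W=\ell$ and $A=\lfloor T/(\ell-1)\rfloor$. The ratio is $\ell-\ell(\ell-1)/(A+\ell-1)$, and $(\ell-1)(A+\ell-1)\ge(\ell-1)(A+1)\ge T+1$. □

Cheapest multiple timings are found by the following *time-indexed linear program*. Choose a probability distribution on $\{0,\dots,T\}$ for every event. For every activity $j$, choose a coupling of the distributions at its ends in which the difference is always at least $h_j$, and pay $c_j$ times the probability that the difference is below $k_j$. A rational solution with common denominator $W$ gives a $W$-fold timing of the same cost. Theorem 4.1 therefore implies:

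**Corollary 4.3.** *Fix $\ell$ and $T$. Unless $P=NP$, the best factor within which the value $B_{opt}(T)$ of $\ell$-DTCT instances can be estimated in polynomial time equals the integrality gap of the time-indexed linear program on these instances.*

## 5 Approximations for Long Deadlines

In this section $\ell\ge2$ and $T\ge\ell(\ell-1)$. We use a linear program with variables $a_v(r)$ for the events, and $d_j(r)$ and $z_j$ for the flexible activities. Here $r$ ranges over $\mathbb Z$ with the conventions $a_v(r+\ell)=a_v(r)+1$ and $d_j(r+\ell)=d_j(r)$, so there are $O(\ell|J|)$ variables. We minimize $\sum_jc_jz_j$ subject to
$$\begin{aligned}
&a_s(r)=\lfloor r/\ell\rfloor,\quad a_{s'}(r)=\lfloor(T+r)/\ell\rfloor,\quad a_v(r)\le a_v(r+1),\\
&a_v(r)\ge a_u(r+h_j)&&\text{for all }j=(u,v),\\
&a_v(r)\ge a_u(r+k_j)-d_j(r)&&\text{for flexible }j=(u,v),\\
&0\le d_j(r)\le z_j,\quad\textstyle\sum_{r=0}^{\ell-1}d_j(r)\le k_jz_j&&\text{for flexible }j.
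\end{aligned}\tag{5.1}$$

To see that this is a relaxation, take an optimal timing with $\pi_s=0$ and $\pi_{s'}=T$, and put $a_v(r)=\lfloor(\pi_v+r)/\ell\rfloor$. For crashed $j$ put $z_j=1$ and $d_j(r)=a_u(r+k_j)-a_u(r)\in\{0,1\}$. For all other $j$ put $z_j=d_j(r)=0$.

Given a solution, the function $\ell a_v(r)-r$ has period $\ell$. Define
$$t_v^-=\max_r\big(\ell a_v(r)-r\big),\qquad t_v^+=\ell-1+\min_r\big(\ell a_v(r)-r\big),\qquad w_v=t_v^+-t_v^-.$$
For the solution that comes from a timing, $t_v^-=t_v^+=\pi_v$. In general $w_v\le\ell-1<T$. If $r_1$ attains the maximum and $r_2\in\{r_1,\dots,r_1+\ell-1\}$ attains the minimum, then
$$w_v=\ell\big(a_v(r_2)-a_v(r_1)\big)+\big(\ell-1-(r_2-r_1)\big),\tag{5.2}$$
and both summands are non-negative.

The algorithm in Figure 1 tries two roundings. The first does well where $w_v$ is small. The second moves from $t_v^-$ to $t_v^+$ over the course of the project, which creates slack where $w_v$ is large.

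> 1) Solve (5.1) and put $g_v=T\,t_v^-/(T-w_v)$ for all events $v$.
> 2) For $\theta\in[0,1)$ let $\pi'_v=\sum_{r=0}^{\ell-1}\lfloor a_v(r)+\theta\rfloor$ and $\pi''_v=\lfloor g_v+\theta\rfloor$.
> 3) Return the cheapest of the $O(\ell|J|)$ timings $\pi',\pi''$ that arise as $\theta$ varies.

Figure 1: Algorithm TWO-ROUNDINGS.

**Lemma 5.1.** *Both $\pi'$ and $\pi''$ are $T$-timings. Consider a flexible activity $j=(u,v)$, and write $k=k_j$, $z=z_j$ and $w=w_u$. For uniform $\theta$, the probabilities $\varphi$ and $\psi$ that $\pi'$ and $\pi''$ crash $j$ satisfy*
$$\varphi\le kz,\qquad\varphi\le z+w\max\{z,1/\ell\},\qquad\psi\le\big(\ell z-(k-\ell z)_+\,w/T\big)_+.$$

*Proof.* Both roundings map $s$ to $0$ and $s'$ to $T$, so only the constraints of the activities need to be checked.

For every integer $h$ we have $\sum_{r=0}^{\ell-1}\lfloor a_u(r+h)+\theta\rfloor=\pi'_u+h$. Hence $\pi'$ is a timing. It can crash $j$ only if, for some residue $r$, the fractional part of $a_u(r)+\theta$ is less than $d_j(r-k)$. A union bound gives $\varphi\le kz$.

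Now take $r_1,r_2$ as in (5.2) for the event $u$. If the condition holds for some $r\in[r_1,r_2]$, then the interval $(a_u(r_1)+\theta-z,\ a_u(r_2)+\theta]$ contains an integer. This has probability at most $z+a_u(r_2)-a_u(r_1)$. Each of the other $\ell-1-(r_2-r_1)$ residues adds at most $z$. The second bound now follows from (5.2).

For $\pi''$, observe that every activity $(u,v)$ satisfies
$$t_v^-\ge t_u^-+b\quad\text{and}\quad t_v^+\ge t_u^++b\tag{5.3}$$
with $b=h_j$. A flexible activity also satisfies it with $b=k-\ell z$. In particular $0\le t_v^-\le t_v^+\le T$ for all events. The expression $g=Tt^-/\big(t^-+(T-t^+)\big)$ is non-decreasing in both $t^-$ and $t^+$. So (5.3) with $b\ge0$ implies
$$g_v\ge\frac{T(t_u^-+b)}{T-w_u}\ge g_u+b\,(1+w_u/T).$$
Taking $b=h_j$ shows that $\pi''$ is a timing. Since $\psi\le(k-g_v+g_u)_+$, taking $b=k-\ell z$ proves the last bound if $\ell z\le k$. If $\ell z>k$, that bound exceeds $1$. □

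**Theorem 5.2.** *For $\ell\ge2$ and $T\ge\ell(\ell-1)$, algorithm* TWO-ROUNDINGS *has performance ratio $\ell-\ell(\ell-1)^2/(T+3\ell(\ell-1))$ on $\ell$-DTCT instances. Its running time is polynomial in $\ell$ and the input size.*

*Proof.* Put $q=3\ell(\ell-1)/(T+3\ell(\ell-1))\le3/4$. The claimed ratio is $\rho=\ell-q(\ell-1)/3$. The output is at least as cheap as any average of the candidates, so it suffices to prove $q\varphi+(1-q)\psi\le\rho z$ for every flexible activity. If $\psi=0$, this follows from $\varphi\le\ell z$ and $q\ell\le\rho$.

Let $\psi>0$, and hence $z>0$. Put $x=\ell z$ and $\gamma=\max\{1,\varphi/z\}\in[1,k]$. Lemma 5.1 gives $w\ge(\gamma-1)\min\{1,x\}$. We claim that
$$(k-x)_+\,w\ge x\,p(\gamma),\qquad\text{where }p(\gamma)=(\gamma-1)(\gamma^2/\ell-1).$$
This is clear for $\gamma=1$, so let $\gamma>1$. If $x\le1$, use $k-x\ge\gamma-1\ge\gamma^2/\ell-1$. If $x>1$, then $\gamma z=\varphi\le1$ gives $1/x\ge\gamma/\ell$, and thus $(k-x)/x\ge\gamma^2/\ell-1$. The claim follows in both cases.

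We have $p(\ell)=(\ell-1)^2$, and $p'\le3(\ell-1)$ on $[1,\ell]$. Hence $p(\gamma)\ge(\ell-1)^2-3(\ell-1)(\ell-\gamma)$. Using $(1-q)\ell/T=q/(3(\ell-1))$, we conclude that
$$\frac{q\varphi+(1-q)\psi}{z}\le q\gamma+(1-q)\ell-\frac{q\,p(\gamma)}{3(\ell-1)}\le\ell-\frac{q(\ell-1)}3=\rho.\qquad\square$$

## 6 $O(\sqrt T)$-Approximations for Arbitrary Integral Durations

The next algorithm removes a large excess over the deadline by the local ratio technique of Bar-Yehuda and Even (1985). It removes the rest by minimum cuts in the subgraph of critical edges. Such cuts were used by Phillips and Dessouky (1977) for linear projects, and similarly by Baier et al. (2010) for length-bounded cuts. With Section 7 in mind, we allow a tolerance $\Delta\ge0$.

> Input: a project, an attainable deadline $T$, and integers $\Delta,a\ge0$.
> 1) Start with no crashed activities and with residual costs $\bar c=c$.
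> 2) While the duration exceeds $T+\Delta+a$: let $K$ be the set of uncrashed flexible activities on some longest path, and let $\varepsilon=\min_{j\in K}\bar c_j/k_j$. Lower $\bar c_j$ by $\varepsilon k_j$ for all $j\in K$, and crash those with $\bar c_j=0$.
> 3) While the duration exceeds $T+\Delta$: crash a set of uncrashed flexible activities that meets all longest paths and has minimum residual cost.

Figure 2: Algorithm PATHS-AND-CUTS.

**Theorem 6.1.** *Algorithm* PATHS-AND-CUTS *runs in polynomial time. It returns a realization of duration at most $T+\Delta$ and cost at most*
$$\max\Big\{a,\ 1+\frac{T}{\Delta+a+1}\Big\}\cdot B_{opt}(T).$$
*For $\Delta=0$ and $a=\lfloor\sqrt T\rfloor+1$, the performance ratio is $\lfloor\sqrt T\rfloor+1$.*

*Proof.* Each iteration crashes at least one activity. The set in step 3 is a minimum cut among the edges on longest paths, where fixed and crashed edges have infinite capacity. So the running time is polynomial.

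Let $X$ be the set crashed by the algorithm, and let $X^*$ be an optimal set for the deadline $T$. Consider an iteration of step 2 whose path has length $L\ge T+\Delta+a+1$. The activities in $X^*\cap K$ have total normal duration at least $L-T$. Hence $\bar c(X^*)$ falls by at least $\varepsilon(L-T)$, while $\bar c(X)$ falls by at most $\varepsilon L$. Summing over these iterations gives
$$c(X)-\bar c(X)\le\Big(1+\frac T{\Delta+a+1}\Big)\big(c(X^*)-\bar c(X^*)\big).$$

In step 3, the uncrashed part of $X^*$ meets every longest path, so each iteration has residual cost at most $\bar c(X^*)$. Each iteration also lowers the integral duration, so there are at most $a$ of them. The activities crashed in step 2 have residual cost $0$. Thus $\bar c(X)\le a\,\bar c(X^*)$, and adding the two inequalities proves the bound.

For $a=\lfloor\sqrt T\rfloor+1$ we have $T\le a^2-1$, and hence $1+T/(a+1)\le a$. □

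Together with Theorem 4.2 and Skutella's ratio $\ell$, this proves (1.2).

## 7 Bicriteria Results

Let $\alpha(\ell,T,\Delta)$ be the infimum of all $\alpha\ge1$ for which a polynomial-time algorithm finds, on $\ell$-DTCT instances, a realization of duration at most $T+\Delta$ and cost at most $\alpha B_{opt}(T)$. Skutella (1998, Theorem 7.1) obtains the ratio $1+T/\Delta$. We show that this has the right order of magnitude as long as it is below both $\ell$ and $\sqrt T$.

**Theorem 7.1.** *Let $\ell,T\ge1$, $\Delta\ge0$, and $\rho=\min\{\ell,\sqrt T,1+T/(\Delta+1)\}$. Then $\alpha(\ell,T,\Delta)\le2\rho$. Unless $P=NP$, also $\alpha(\ell,T,\Delta)\ge\rho/12$.*

*Proof.* The upper bound follows from (1.2) and from Theorem 6.1 with $a=0$.

For the lower bound let $A=\max\{\lceil\sqrt T\rceil,2\Delta\}$ and $W=\min\{\ell,1+\lfloor T/A\rfloor\}$. Then $A(W-1)\le T$ and $W\le A+1$. The number $\max\{1,T/A\}$ is at least $\sqrt T/2$ if $A=\lceil\sqrt T\rceil$, and at least $(1+T/\Delta)/3$ if $A=2\Delta$. Hence $W\ge\rho/3$.

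If $W=1$, there is nothing to prove. Otherwise Lemma 2.1 and Theorem 4.1 with $T'=T+\Delta$ give the lower bound $(A-\Delta)W/(A+W-1)\ge W/4$. □

For the BUDGET PROBLEM with $\ell=2$, Skutella (1998, Section 5) achieves the duration $\lceil\frac32T_{opt}(B)\rceil$. He proves this optimal when $T_{opt}(B)=2$, and he leaves open whether an additive error of $1$ is possible in general. The case $W=2$ of our example shows that his bound is exact for every even optimum, and within one unit for every odd optimum.

**Corollary 7.2.** *Fix $T\ge2$. Unless $P=NP$, no polynomial-time algorithm finds a realization of cost at most $B$ and duration less than $\lfloor3T/2\rfloor$ for all $2$-DTCT instances and budgets $B$ with $T_{opt}(B)=T$.*

*Proof.* Apply Lemma 2.1 with $A=T$, $W=2$ and $\Delta=\lfloor T/2\rfloor-1$. Then $B_{opt}(T+\Delta)=\lceil T/2\rceil+1$ exceeds $B^*=(T+1)/2$. So Theorem 4.1 applies with $\alpha=1$ and $T'=\lfloor3T/2\rfloor-1$.

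Add to $P'$ a parallel path of $T$ fixed activities of duration $1$. In the first case of Theorem 4.1 we then have $T_{opt}(B)=T$, and the algorithm would return a realization of cost at most $B$ and duration at most $T'$. In the second case no such realization exists. □
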